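# The Price of Matching the Best Local Classifier in Online Weighted Majority Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic online schemes that combine the votes of $K$ local classifiers by a weighted majority rule. Canzian, Zhang, and van der Schaar state that their scheme asymptotically makes at most twice as many mistakes as the best local classifier, and at most $2K$ times as many as the best static rule. We prove that no weighted majority scheme has both properties once $K\ge5$, whatever its update rule, memory, and running time. We determine the whole trade-off between the two ratios $A$ and $C$, up to replacing $K$ by $K+1$. For $K+2\le C\le K^{o(K)}$ the frontier is $2/A+(1-o(1))K/C=1$, and at $A=2$ the best ratio is $C=K^{(1/2+o(1))K}$. The obstruction extends to polynomial aggregation: with degree $r$, ratio $A=2$ forces $C\ge\frac14 2^{\Omega(K/r^2)}$, and this exponent is tight up to a logarithmic factor. In contrast, a majority of three rules achieves $A=2$ and $C=2K+4$.

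**Index Terms.** Online learning, ensemble of classifiers, weighted majority, competitive ratio, lower bounds, polynomial threshold functions.

## 1 Introduction

In many monitoring systems, several devices observe one event and each reports a binary opinion. An online aggregator of these opinions has two natural benchmarks. One is the best single device. The other is the best fixed weighted vote, which can be accurate even when every device is weak. A designer who does not know which situation will occur wants to compete with both.

Canzian, Zhang, and van der Schaar [1] propose Perceptron Weighted Majority (PWM) for this purpose. Let $M$, $L^*$, and $L^O$ count the mistakes of the scheme, of the best of the $K$ local classifiers, and of the best static weighted majority rule. Theorem 1 of [1] combines two bounds, which give

$$M\le 2L^*+\sqrt{(K+1)M},\tag{1}$$

$$M\le 2KL^O+K(K+1).\tag{2}$$

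Bound (1) is correct, and its factor $2$ is optimal. The proof of (2) assumes that every weighted majority rule has margin at least $1/\sqrt K$ on the cube, which is known to be false [4]. One might hope to repair (2) with a larger additive term or a better update rule. We show that neither can work, and we determine what is possible.

Write $A$ and $C$ for the asymptotic ratios of $M$ to $L^*$ and to $L^O$. Our results are the following.

**The frontier.** We locate the optimal pairs $(A,C)$ between the values of one formula at $K$ and at $K+1$. For example, $C=2K$ is achievable, and the best accompanying ratio is $A=4-o(1)$.

**The endpoint.** Every weighted majority scheme with $A=2$ has $C\ge K^{(1/2+o(1))K}$. PWM attains this order, so its poor worst case is forced by its guarantee (1).

**Finite horizons.** Imposing (1) essentially squares the optimal mistake bound against the best rule, up to a factor $K$. It forces $\Omega(K^3)$ mistakes even when $L^O=0$.

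**Nonlinear aggregation.** With $A=2$, polynomial aggregation needs degree $\sqrt K$, up to a factor $O(\sqrt{\log K})$, to make $C$ polynomial. A two-level hierarchy of three rules already gives $C=2K+4$.

Section 2 discusses earlier work. Section 3 gives the model and an algorithm. Section 4 treats weighted majority schemes, and Section 5 treats richer aggregators. Section 6 presents a small example, and Section 7 concludes. The longer proofs are in the appendices.

## 2 Related Works

Ratio $2$ against the best member of a finite pool is classical [2], [3]. Taking all weighted majority rules as the pool gives $A=C=2$, but the resulting predictor is no longer a weighted majority of the $K$ votes.

Håstad [4] constructed threshold functions that need weights $K^{(1/2+o(1))K}$, and Alon and Vu [5] extended the construction to ill-conditioned matrices. Large weights already refute the additive term of (2) for the perceptron. They do not limit other schemes: the cutting-plane learners of Maass and Turán [6] make $O(K^2\log K)$ mistakes when $L^O=0$. Lower bounds on approximation ratios are also known for methods that minimize a convex surrogate loss [7], [8]. Our bounds place no condition on how the weights are trained.

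The closest work is that of Hanneke, Livni, and Moran [9]. They bound the realizable mistakes of learners with restricted predictors through the Littlestone dimension and the dual Helly number, and they show that sparse majority votes help. For our class these parameters are $\Theta(K^2)$ and $K+2$, so the lower bounds they supply are polynomial. Chase and Mehalel [10] give the optimal worst-case bound for randomized proper learners. Both papers consider one benchmark at a time.

Simultaneous guarantees have been studied for regret to the best and to the average expert [11], for regret and competitive ratio [12], and for two loss functions [13]. We know of no earlier trade-off for the two benchmarks of [1]. Table 1 summarizes the case $A=2$.

**Table 1.** The ratio $C$ compatible with $A=2$.

| Deterministic aggregator | Ratio $C$ | Reference |
|---|---|---|
| Arbitrary function | $2$ | [2], [3] |
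| One rule, as stated in [1] | $2K$ | refuted by Theorem 2 |
| One rule, optimal | $K^{(1/2+o(1))K}$ | Theorem 2 |
| Polynomial of degree $r$ | from $\frac14 2^{\Omega(K/r^2)}$ to $O(K)\cdot K^{O(K/r^2)}$ | Theorem 4 |
| Majority of three rules | at most $2K+4$ | Theorem 5 |

Several tools are borrowed. Our algorithm is an instance of Blackwell approachability [14], and the Helly-type arguments are standard (see [9]). Theorem 4 uses Sherstov's hard halfspace [15] and Minsky–Papert symmetrization [18]. Its link between rational approximation and combinations of halfspaces follows Beigel, Reingold, and Spielman [17] for the upper bound and Sherstov [16] for the lower bound.

## 3 Aggregation Framework and the Proposed Algorithm

Let $K\ge2$. An *example* $e=(s,y)$ consists of votes $s\in\{-1,1\}^K$ and a label $y\in\{-1,1\}$. A *rule* is a function

$$s\mapsto\operatorname{sgn}\Big(w_0+\sum_{j=1}^K w_js_j\Big),\qquad \operatorname{sgn}(0)=1.$$

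A small increase of $w_0$ removes all ties without changing the rule, so we may assume that there are none. The rule is then correct on $e$ exactly when $w\cdot x(e)>0$, where $x(e)=y(1,s)$. A set of examples is *consistent* if some rule is correct on all of them.

A *scheme* deterministically chooses a function of the votes from the past examples, and uses it to predict the next label. It is a *weighted majority scheme* if the function is always a rule. PWM is the scheme that starts from $w=0$ and adds $x(e)$ to $w$ after each mistake.

A scheme *achieves* $(A,C)$ if

$$M\le\min\{AL^*,\,CL^O\}+o(N)$$

uniformly over streams of $N$ examples. The $o(N)$ term may depend on $K$ in any way. As in Theorem 1 of [1], the stream is arbitrary.

*Remark 1.* Two standard arguments restrict the ratios separately.

First, repeat a vote vector with $s_1\ne s_2$ and always contradict the prediction. This shows $A\ge2$ and $C\ge2$ for every scheme.

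Second, write the votes in $0/1$ form, label $\mathbf0$ and $\mathbf1$ positive, and label the unit vectors negative. These $K+2$ examples are inconsistent, while any $K+1$ of them are consistent. Always presenting one on which the current rule errs gives $M=N\ge(K+2)L^O$. So weighted majority schemes need $C\ge K+2$.

Our upper bounds use the following algorithm. Its set $I$ of *benchmarks* contains the $K$ local classifiers, each with target ratio $\rho_i=A$, and separately all rules, each with target ratio $\rho_i=C$. For a probability vector $\pi$ on $I$, put

$$f_i(e)=\frac1{\rho_i}-\mathbb 1\{i\text{ errs on }e\},\qquad S_\pi=\Big\{e:\sum_i\pi_if_i(e)>0\Big\}.$$

**Algorithm 1: Balanced Weighted Majority (BWM), with predictor class $\mathcal H$**

1. Set $t=1$ and $D_i=0$ for all $i\in I$.
2. Let $\pi_i$ be proportional to $\exp\big(D_i\sqrt{2\ln|I|/t}\big)$.
3. Choose $h\in\mathcal H$ that is correct on all of $S_\pi$. Predict with $h$ until it errs on some example $e$.
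4. Add $f_i(e)$ to each $D_i$, increase $t$ by one, and return to step 2.

**Lemma 1.** *Let $A,C\ge1$. If step 3 is possible for every positive $\pi$, then on every stream*

$$M/A\le L^*+4(K+1)\sqrt M,\qquad M/C\le L^O+4(K+1)\sqrt M.$$

*In particular, BWM achieves $(A,C)$.*

*Proof.* See Appendix A. ∎

BWM is not computationally efficient. Its role is to show that the lower bounds are sharp.

## 4 Performance of Weighted Majority Schemes

### 4.1 Definitions

Let

$$\chi_k=\max\{\mathbf1^\top G^{-1}\mathbf1:\ G\in\{-1,1\}^{k\times k}\text{ invertible}\}.$$

**Lemma 2.**

1. *Every invertible $G\in\{-1,1\}^{k\times k}$ satisfies $\|v\|_1\le\chi_k\|Gv\|_\infty$ for all $v$.*
2. *We have $1\le\chi_k\le k^{k/2+1}$, $\chi_3\ge3$, and $\chi_k=k^{(1/2+o(1))k}$.*
3. *Every rule has a weight vector $u$ with $\|u\|_1\le\chi_{K+1}$ and $|u\cdot(1,s)|\ge1$ for all $s$.*

*Proof.* See Appendix B. The growth rate is due to Alon and Vu [5]. ∎

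The frontier is described by the function

$$F_K(C)=\max\Big\{0,\ \max_{\substack{k,\ell\ge1\\ k+\ell=K+1}}\Big(\ell-\frac{C-\ell}{\chi_k}\Big)\Big\}.$$

### 4.2 Bounds for the Two Ratios

Lemma 3 gives a necessary condition and Lemma 4 a sufficient one. Theorem 1 combines them, and Theorem 2 treats the case $A=2$.

**Lemma 3.** *If a weighted majority scheme achieves $(A,C)$, then*

$$\frac2A+\frac{F_K(C)}C\le1.$$

*Proof.* See Appendix C. ∎

*Remark 2.* The proof reserves $k$ classifiers and uses two kinds of examples. On *guard* examples, a fixed mixture of these classifiers is wrong, but only by the margin $1/\chi_k$. A rule that fits the guards must give them negative total weight. On *test* examples all $k$ are right, but such a rule cannot benefit from this. It must rely on the other votes, where it can be made to err.

**Lemma 4.** *If $C\ge K+2$, $A>0$, and*

$$\frac2A+\frac{F_{K+1}(C)}C\le1,$$

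*then BWM, with $\mathcal H$ the class of rules, achieves $(A,C)$.*

*Proof.* See Appendix D. ∎

Let $A_K(C)$ be the infimum of those $A$ for which some weighted majority scheme achieves $(A,C)$.

**Theorem 1.** *For all $K\ge2$ and $C\ge K+2$,*

$$F_K(C)\ \le\ C\Big(1-\frac2{A_K(C)}\Big)\ \le\ F_{K+1}(C)\ \le\ K.$$

*If also $C=K^{(\gamma/2+o(1))K}$ with $0\le\gamma\le1$ fixed and $K\to\infty$, then*

$$\frac2{A_K(C)}+\frac{(1-\gamma+o(1))K}{C}=1.$$

*Proof.* The first two inequalities are Lemmas 3 and 4. In $F_{K+1}(C)$, the term with $k=1$ equals $2K+2-C\le K$. Every other term is at most $\ell\le K$.

Fix $\varepsilon>0$ and let $k=\lceil(\gamma+\varepsilon)K\rceil$. For large $K$ we have $\chi_k\ge C$, and hence $F_K(C)\ge K-k$. Conversely, a term of $F_{K+1}(C)$ is positive only if $\chi_k>C/(K+1)-1$. This forces $k\ge(\gamma-o(1))K$, and the term is at most $K+2-k$. ∎

*Remark 3.* The case $\gamma=0$ covers every $C\le2^{O(K)}$. At $C=2K$ it gives $4-o(1)\le A_K(2K)\le4$.

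**Theorem 2.** *If a weighted majority scheme achieves $(2,C)$, then*

$$C\ \ge\ \max_{1\le k\le K}(K+1-k)(\chi_k+1)\ \ge\ \chi_K+1.$$

*PWM achieves $(2,\chi_{K+1}+1)$. The optimal $C$ is therefore $K^{(1/2+o(1))K}$, and $(2,2K)$ is impossible for every $K\ge5$.*

*Proof.* Lemma 3 gives $F_K(C)=0$, which is the first inequality. The choice $k=3$ gives $C\ge4(K-2)$, which exceeds $2K$ when $K\ge5$.

Let $w$ be the final weight vector of PWM. Each mistake adds at most $K+1$ to $\|w\|_2^2$, and the weight of the best local classifier is at least $M-2L^*$. This is the proof of (1) in [1]. Now take $u$ from Lemma 2(3) for the best rule. Summing over the mistakes gives

$$M-(\chi_{K+1}+1)L^O\le u\cdot w\le\chi_{K+1}\sqrt{(K+1)M}.\qquad∎$$

### 4.3 Bound for Finite Horizons

The conflict also appears on streams of polynomial length. For an integer $L\ge0$, let $V_K(L)$ be the optimal worst-case number of mistakes of a weighted majority scheme on streams with $L^O\le L$. Let $W_K(L)$ be the same optimum among the schemes that satisfy, on every stream, the following relaxation of (1):

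$$M\le2L^*+2\sqrt{(K+1)M}.\tag{3}$$

**Theorem 3.** *For $1\le k\le K-3$,*

$$\min\Big\{\chi_k,\ \frac{V_{K-k-1}(L)^2}{4(K+1)}\Big\}\ \le\ W_K(L)\ \le\ V_K(L)+\frac{(V_K(L)+1)^2}{K+1}.$$

*In particular, for large $K$ and all $L\le K^{K/10}$, we have $W_K(L)=\Omega\big(K(L+K)^2\big)$.*

*Proof.* See Appendix E. ∎

*Remark 4.* Thus (1) rules out both terms of (2) separately. The dependence on $L^O$ must be quadratic over a very long range. When $L^O=0$, some stream forces $\Omega(K^3)$ mistakes, although $V_K(0)=O(K^2\log K)$ [6].

## 5 Extended Aggregation Rules

We now enlarge the class of predictors. The benchmarks $L^*$ and $L^O$ stay the same.

### 5.1 Polynomial Aggregation

A *degree-$r$ scheme* always predicts with the sign of a polynomial of degree at most $r$ in the votes. This includes perceptrons with polynomial kernels.

**Theorem 4.** *There are absolute constants $c,c'>0$ such that the following holds for all $K\ge2$ and $r\ge1$. If a degree-$r$ scheme achieves $(A,C)$, then*

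$$\frac2A+\frac1{4C}\le1+2^{-cK/r^2}.$$

*In particular, $A=2$ forces $C\ge\frac14\,2^{cK/r^2}$. Conversely, some degree-$r$ scheme achieves $A=2$ with $C\le3(K+2)K^{c'K/r^2}$.*

*Proof.* See Appendix F. ∎

*Remark 5.* With $A=2$, the ratio $C$ is exponential in $K$ for every fixed degree. It is superpolynomial for $r=o(\sqrt{K/\log K})$, and it can be made polynomial for $r\ge\sqrt K$.

### 5.2 Hierarchical Aggregation

The authors of [1] mention that their learners can be arranged in a hierarchy. A very small hierarchy recovers almost exactly their stated pair of ratios.

**Theorem 5.** *Some scheme that always predicts with the majority of three rules achieves $(2,2K+4)$.*

*Proof.* See Appendix G. ∎

## 6 An Example with Five Classifiers

The case $K=5$ of Theorem 2 can be checked by hand on nine examples.

| Kind | $(s_1,s_2,s_3)$ | $(s_4,s_5)$ | $y$ | Multiplier |
|---|---|---|---|---|
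| three guards | permutations of $(+,-,-)$ | $(-,-)$ | $+$ | 5 each |
| three guards | permutations of $(-,+,+)$ | $(-,-)$ | $-$ | 4 each |
| test | $(-,-,-)$ | $(+,-)$ | $-$ | 3 |
| test | $(-,-,-)$ | $(-,+)$ | $-$ | 3 |
| test | $(+,+,+)$ | $(+,+)$ | $+$ | 3 |

With these multipliers the vectors $x(e)$ sum to zero. Every rule therefore errs on some example, and we can force $M=N$. Suppose that $n_T$ tests are presented.

Consider the rules $\operatorname{sgn}\big(-\tfrac12(s_1+s_2+s_3)+a(s_4+1)+b(s_5+1)\big)$ with $(a,b)=(2,-1)$, $(-1,2)$, and $(-1,-1)$. Each errs on a different test and nowhere else in the table, so $L^O\le n_T/3$. Averaging over the first three classifiers gives $N-2L^*\ge n_T-(N-n_T)/3$. Hence

$$M\ge\tfrac32L^*+3L^O.$$

Ratio $A=2$ thus forces $C\ge12$, whereas $2K=10$.

## 7 Conclusion

The two ratios stated in [1] cannot hold together for any weighted majority scheme with $K\ge5$. Theorem 1 gives the trade-off that replaces them, and PWM lies essentially at one end of it. Low-degree polynomials do not remove the conflict, while a majority of three rules does.

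The lower bounds concern deterministic schemes on worst-case streams. They do not apply to independent, identically distributed data, or to randomized prediction against an oblivious stream. We leave open the factor $\log K$ between the exponents in Theorem 4.

## Appendix A: Proof of Lemma 1

We use the bound for exponential weights [3, Theorem 2.3], rescaled to gains in $[-1,1]$. With the weights of step 2, after $M$ updates on examples $e_1,\dots,e_M$,

$$\max_iD_i\le\sum_{t=1}^M\sum_i\pi^{(t)}_if_i(e_t)+4\sqrt{M\ln|I|}.$$

Mistakes occur only outside $S_\pi$, so each inner sum is nonpositive. The rules correspond to the regions cut out by $2^K$ hyperplanes through the origin of $\mathbb R^{K+1}$. There are at most $2^{K^2+1}$ such regions, so $\ln|I|\le(K+1)^2$. Finally, if benchmark $i$ makes $L_i$ mistakes on the stream, then $D_i\ge M/\rho_i-L_i$. ∎

## Appendix B: Proof of Lemma 2

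(1) Negating rows and columns of $G$ negates columns and rows of $G^{-1}$. Hence $\sigma^\top G^{-1}\tau\le\chi_k$ for all sign vectors $\sigma,\tau$. By convexity, $\|G^{-1}z\|_1\le\chi_k\|z\|_\infty$ for all $z$.

(2) Taking $v$ to be a coordinate vector in part (1) gives $\chi_k\ge1$. By Cramer's rule and Hadamard's inequality, each entry of $G^{-1}\mathbf1$ is at most $k^{k/2}$. For $k=3$, the invertible matrix with diagonal entries $-1$ and other entries $1$ fixes $\mathbf1$, so $\chi_3\ge3$.

Alon and Vu [5] prove that there are invertible $n\times n$ matrices $H$ with $0/1$ entries whose inverse has an entry of absolute value $n^{(1/2+o(1))n}$. Consider the sign matrix

$$G=\begin{pmatrix}1&\mathbf1^\top\\ \mathbf1&\mathbf1\mathbf1^\top-2H\end{pmatrix}.$$

The Schur complement of its upper left entry is $-2H$, so $G^{-1}$ contains the block $-H^{-1}/2$. By part (1), every entry of $G^{-1}$ has absolute value at most $\chi_{n+1}$. This gives the growth rate.

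(3) For a rule $h$, the polyhedron $\{u:h(s)\,u\cdot(1,s)\ge1\text{ for all }s\}$ is nonempty and contains no line. It therefore has a vertex. A vertex solves $Gu=\mathbf1$ for an invertible sign matrix $G$ of order $K+1$, and part (1) applies. ∎

## Appendix C: Proof of Lemma 3

Fix $1\le k\le K$ and put $m=K-k$. Let $G$ attain $\chi_k$, and let $g_1,\dots,g_k$ be its rows. All row sums and column sums of $G^{-1}$ are nonnegative, because otherwise a sign change would increase their total. So $\lambda=G^{-1}\mathbf1/\chi_k$ is a probability vector, and $c^\top=\mathbf1^\top G^{-1}$ is nonnegative. They satisfy

$$\lambda\cdot g_i=\frac1{\chi_k},\qquad\sum_ic_ig_i=\mathbf1,\qquad\sum_ic_i=\chi_k.$$

Write the votes as $(z,b)$, with $z\in\{-1,1\}^k$ and with the last $m$ votes encoded as $b\in\{0,1\}^m$. A rule then has the form $\operatorname{sgn}(\theta+\alpha\cdot z+\beta\cdot b)$. For $y=\pm1$, define the *guards* and the *tests* by

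$$\big((-yg_i,\mathbf0),\,y\big)\quad(1\le i\le k),\qquad\qquad T(b,y)=\big((y\mathbf1,b),\,y\big).$$

They have three properties.

**(a)** *A rule that is correct on all guards errs on every test with $y\,\beta\cdot b\le0$.*

Correctness on both guards with index $i$ gives $\alpha\cdot g_i<-|\theta|$. Hence $\alpha\cdot\mathbf1=\sum_ic_i\,\alpha\cdot g_i<-\chi_k|\theta|\le-|\theta|$. The signed score on the test is $y\theta+\alpha\cdot\mathbf1+y\,\beta\cdot b$, which is negative.

**(b)** *For every $\beta$, some rule is correct on all guards and on all tests with $y\,\beta\cdot b>0$.*

Take $\theta=0$ and $\alpha=-\varepsilon\lambda$ with $\varepsilon>0$ small. The signed scores are $\varepsilon/\chi_k$ on guards and $y\,\beta\cdot b-\varepsilon$ on tests.

**(c)** *A stream of $n_T$ tests and $n_G=N-n_T$ guards satisfies $N-2L^*\ge n_T-n_G/\chi_k$.*

Indeed, $N-2L^*=\max_j\sum_ty^{(t)}s^{(t)}_j\ge\sum_ty^{(t)}\lambda\cdot z^{(t)}$. A test contributes $1$ to the last sum, and a guard contributes $-1/\chi_k$.

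Now use only the $\ell=m+1$ tests $T(\mathbf e_1,-1),\dots,T(\mathbf e_m,-1)$ and $T(\mathbf1,1)$. When $m=0$ only the last one is present, with $b$ empty. Their values of $y\,\beta\cdot b$ are $-\beta_1,\dots,-\beta_m$ and $\sum_j\beta_j$. These sum to zero, so one of them is nonpositive. By (a), every rule errs on a guard or on one of these tests. Presenting such an example in every round gives $M=N$.

Any $m$ of the $m+1$ values can be made positive. To omit the last, take $\beta=-\mathbf1$. To omit the $j$th, take $\beta_j=m$ and all other entries $-1$. Omitting the least frequent test and applying (b) gives $L^O\le n_T/\ell$. By (c),

$$N-2L^*\ge\ell L^O-\frac{N-\ell L^O}{\chi_k}.$$

If the scheme achieves $(A,C)$, then $L^*\ge N/A-o(N)$ and $L^O\ge N/C-o(N)$. Letting $N\to\infty$ gives

$$C\Big(1-\frac2A\Big)\ge\ell-\frac{C-\ell}{\chi_k}.$$

This holds for every $k$, and the left side is nonnegative by Remark 1. ∎

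## Appendix D: Proof of Lemma 4

By Lemma 1, it suffices to show that $S_\pi$ is always consistent. Suppose it is not. Let $e_1,\dots,e_n$ be a minimal inconsistent subset, and put $x_i=x(e_i)$.

By the separation theorem and minimality, $\sum_ip_ix_i=0$ for some $p$ with all $p_i>0$. Every linear dependency is proportional to $p$. Otherwise, subtracting a suitable multiple of it from $p$ would give a nonzero nonnegative dependency with smaller support. So every proper subset of the $x_i$ is linearly independent, and $n\le K+2$.

The function $\tau\mapsto\sum_i\max\{\tau p_i,1/C\}$ is continuous and unbounded. It equals $n/C\le1$ at $\tau_0=1/(C\max_ip_i)$. Choose $\tau\ge\tau_0$ at which it equals $1$, and define the probability vector

$$q_i=\max\{\tau p_i,1/C\}.$$

We claim that

$$\Big\|\sum_iq_ix_i\Big\|_\infty\le\frac{F_{K+1}(C)}C.\tag{4}$$

Call $i$ *heavy* if $\tau p_i\ge1/C$, and *light* otherwise. There are $k\ge1$ heavy indices and $\ell=n-k$ light ones. If $\ell=0$, the left side of (4) vanishes.

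Otherwise put $\sigma=\sum_{\text{light}}\tau p_i$. Subtracting the dependency gives

$$\Big\|\sum_iq_ix_i\Big\|_\infty=\Big\|\sum_{\text{light}}\Big(\frac1C-\tau p_i\Big)x_i\Big\|_\infty\le\frac\ell C-\sigma.$$

The dependency also gives $\|\sum_{\text{heavy}}\tau p_ix_i\|_\infty\le\sigma$. The heavy vectors are independent, so their restrictions to some $k$ coordinates form an invertible sign matrix. Lemma 2(1) yields

$$1-\frac\ell C=\sum_{\text{heavy}}\tau p_i\le\chi_k\,\sigma.$$

Thus the left side of (4) is at most $\frac1C\big(\ell-(C-\ell)/\chi_k\big)$. This expression increases with $\ell$, and $1\le\ell\le K+2-k$. This proves (4).

Draw an example according to $q$. Every rule errs with probability at least $1/C$, because the set is inconsistent. By (4), every local classifier errs with probability at least $\frac12(1-F_{K+1}(C)/C)\ge1/A$. Hence $\mathbb E_qf_i\le0$ for every benchmark $i$. But $\sum_i\pi_if_i$ is positive on the support of $q$, a contradiction. ∎

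## Appendix E: Proof of Theorem 3

Consider the game in which a learner shows a rule and an adversary returns an example on which it errs, subject to keeping $L^O\le L$. The learner can end the game in bounded time by using each rule until it has made $L+1$ mistakes. By backward induction, the number of rounds that the adversary can guarantee is $V_K(L)$. A learner's strategy becomes a scheme by ignoring correctly predicted examples.

*Lower bound.* Use the guards and tests of Appendix C with $b=(1,b')$, where $b'\in\{0,1\}^{K-k-1}$. Put $V=V_{K-k-1}(L)$, and take an optimal adversary for the game on $b'$.

If the scheme's current rule errs on a guard, present that guard. Otherwise, show the adversary the rule $b'\mapsto\operatorname{sgn}(\beta\cdot(1,b'))$. Its reply $(b',y)$ has $y\,\beta\cdot(1,b')\le0$. Present $T((1,b'),y)$, on which the scheme errs by (a). Stop after $V$ tests or $\lceil\chi_k\rceil$ guards, whichever comes first.

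Every round is a mistake, and $L^O\le L$ by (b). If we stop because of the guards, then $M\ge\chi_k$. Otherwise $n_G<\chi_k$, and (c) gives $M-2L^*>V-1$. By integrality, $M-2L^*\ge V$. Then (3) gives $M\ge V^2/(4(K+1))$.

*Upper bound.* Run PWM together with an optimal learner for $V_K(L)$. Each sees only the examples on which it was used and erred. Let $M_1$ and $M_2$ be their mistake counts, so $M=M_1+M_2$. Use the optimal learner when

$$M_2+1\le\sqrt{(K+1)(M+1)},$$

and use PWM otherwise.

Then $M_2\le\sqrt{(K+1)M}$ at all times. Adding (1) for $M_1$ gives (3). If $L^O\le L$, then $M_2\le V_K(L)$. So PWM is used only while $M+1<(V_K(L)+1)^2/(K+1)$, which bounds $M_1$ as required.

*The explicit bound.* Remark 1 gives $V_n(L)\ge(n+2)L$. We also have $V_n(L)\ge\lfloor n^2/4\rfloor$, by the following standard argument (compare [6]). Let $a=\lfloor n/2\rfloor$ votes encode an integer $X\in[0,2^a-1]$, and let the other votes form a unit vector $b$. For the rules $\operatorname{sgn}(X-\sum_j\theta_jb_j)$, binary search forces $a$ mistakes for each of the $n-a$ thresholds $\theta_j$.

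Take $k=\lfloor K/2\rfloor$. Then $V_{K-k-1}(L)=\Omega(K(L+K))$. Moreover, $\chi_k=K^{(1/4+o(1))K}$ exceeds $K(L+K)^2$ in the stated range. ∎

## Appendix F: Proof of Theorem 4

### Lower bound

We use the following consequence of [15, Theorem 1.1]. There are constants $c_0,n_0>0$ such that, for every $n\ge n_0$, some rule $g$ on $n$ votes satisfies

$$\max_z\Big|g(z)-\frac{p(z)}{q(z)}\Big|\ge1-2^{-c_0n/r}\tag{5}$$

for all $1\le r\le c_0n$ and all polynomials $p,q$ of degree at most $r$ with $q>0$ on the cube.

Put $c=\min\{c_0/64,\,1/32,\,1/(2n_0)\}$, $n=\lceil K/2\rceil$, and $J=\lfloor cK/r^2\rfloor$. If $J=0$, the claim follows from $A,C\ge2$. So assume $J\ge1$. Then

$$n\ge n_0,\qquad r\le c_0n,\qquad16Jr<c_0n/r,\qquad4r(J+1)\le K-n.$$

*Step 1: the examples.* Let $z$ be the first $n$ votes. From the others, form blocks $0,\dots,J$ of $4r$ votes each, and fix any remaining votes to $1$. Let $t_j$ be half the sum of block $j$. The vector $t$ ranges over all integer points of $[-2r,2r]^{J+1}$.

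Let $\lambda$ be the probability vector on the block votes that gives each vote of block $j$ a weight proportional to $2^j$. Then

$$\lambda\cdot s=\frac{\sum_j2^jt_j}{2r(2^{J+1}-1)}.$$

Let $\Delta=\{a\in\mathbb Z_{\ge0}^{J+1}:\|a\|_1\le r\}$. Define a linear map by $U\mathbf e_0=\mathbf e_0$ and $U\mathbf e_j=\mathbf e_j-2\mathbf e_{j-1}$ for $j\ge1$. Put

$$Z_0=U\Delta,\qquad Z_1=r\mathbf e_J+\Delta.$$

Both sets lie in $[-2r,2r]^{J+1}$. For $t=Ua\in Z_0$ we have $\sum_j2^jt_j=a_0\in[0,r]$. For $t\in Z_1$ this sum is at least $r2^J$. We use all examples of the following two kinds.

- *Guards* have $t\in Z_0$ and $y=g(z)$. They satisfy $y\,\lambda\cdot s\ge-2^{-J-1}$.
- *Tests* have $t\in Z_1$ and $y=1$. They satisfy $y\,\lambda\cdot s\ge1/4$.

*Step 2: extrapolation.* For every polynomial $R$ of degree at most $r$ and every $a\in\mathbb Z^{J+1}$,

$$|R(a)|\le2^r\binom{\|a\|_1+r}{r}\max_\Delta|R|\le\Big(6\Big(1+\frac{\|a\|_1}r\Big)\Big)^r\max_\Delta|R|.\tag{6}$$

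To see this, write Newton's formula

$$R(a)=\sum_{\nu\in\Delta}(\partial^\nu R)(0)\prod_j\binom{a_j}{\nu_j},$$

where $\partial$ denotes forward differences. Each difference has absolute value at most $2^r\max_\Delta|R|$. Also, $\big|\binom{a_j}{\nu_j}\big|$ is at most the coefficient of $\zeta^{\nu_j}$ in $(1-\zeta)^{-|a_j|}$. The absolute values of the products therefore sum to at most the coefficient of $\zeta^r$ in $(1-\zeta)^{-\|a\|_1-1}$, which is the binomial coefficient in (6). The second inequality in (6) uses $\binom mr\le(3m/r)^r$.

*Step 3: no polynomial of degree $r$ fits all the examples.* Suppose that $P$ does. After adding a small positive constant, we may assume $yP(s)>0$ on every example. We may also assume that $P$ is multilinear.

Average $P$ over independent permutations of each block. The average of a product of $i$ distinct votes from block $j$ is a polynomial of degree at most $i$ in $t_j$ [18]. We thus obtain a polynomial $Q(t,z)$ of total degree at most $r$. It satisfies $g(z)Q(t,z)>0$ for $t\in Z_0$ and $Q(t,z)>0$ for $t\in Z_1$. Put

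$$p(z)=\sum_{t\in Z_0}Q(t,z),\qquad q(z)=\sum_{t\in Z_1}Q(t,z).$$

Neither sum has any cancellation. We now compare the two sums for a fixed $z$.

Let $t\in Z_1$. Since $U^{-1}\mathbf e_j=\sum_{i\le j}2^{j-i}\mathbf e_i$, the vector $U^{-1}t$ is integral and has $\ell_1$ norm at most $2r(2^{J+1}-1)$. Applying (6) to $R(a)=Q(Ua,z)$ gives $Q(t,z)\le2^{(J+5)r}|p(z)|$.

Let $t\in Z_0$. Then $\|t-r\mathbf e_J\|_1\le4r$. Applying (6) to $R(a)=Q(r\mathbf e_J+a,z)$ gives $|Q(t,z)|\le2^{5r}q(z)$.

Each sum has $|\Delta|\le(J+2)^r\le2^{(J+1)r}$ terms. With $\Gamma=2^{8Jr}$, we obtain $q\le\Gamma|p|$ and $|p|\le\Gamma q$. Hence

$$\Gamma^{-2}\le g(z)\,\frac{p(z)}{\Gamma q(z)}\le1\qquad\text{for all }z.$$

So $p/(\Gamma q)$ approximates $g$ with error at most $1-2^{-16Jr}$. This contradicts (5).

*Step 4: the stream.* By Step 3, in every round we can present a guard or a test on which the scheme errs. Thus $M=N$. Let $n_T$ be the number of tests. The rule $g$ errs only on tests, so $L^O\le n_T$. Averaging the local classifiers with $\lambda$ gives

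$$N-2L^*\ge\frac{n_T}4-2^{-J-1}N\ge\frac{L^O}4-2^{-cK/r^2}N.$$

Substitute $L^*\ge N/A-o(N)$ and $L^O\ge N/C-o(N)$, and let $N\to\infty$. This proves the lower bound.

### Upper bound

Run BWM with $A=2$ and $C=(K+2)(1+B)$, where $B\ge1$.

**Claim.** *For every positive $\pi$ there are a linear form $\psi$ and a rule $h$ such that each $(s,y)\in S_\pi$ satisfies*

$$y\psi(s)>B,\qquad\text{or}\qquad y\psi(s)>-1\ \text{ and }\ h(s)=y.\tag{7}$$

Let $\mu>0$ be the total weight of the rule benchmarks, and let $\varepsilon(e)$ be the fraction of this weight that errs on $e$. For local classifier $j$ we have $f_j(e)=ys_j/2$. Put $\psi(s)=\frac C{2\mu}\sum_{j=1}^K\pi_js_j$. Then

$$e\in S_\pi\iff y\psi(s)>C\varepsilon(e)-1.$$

The examples with $\varepsilon(e)<1/(K+2)$ are consistent. Otherwise they would contain an inconsistent set of size at most $K+2$ (Appendix D), and the values $\varepsilon(e)$ on an inconsistent set sum to at least $1$. Let $h$ be a rule that is correct on all of them.

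On $S_\pi$ we always have $y\psi>-1$. Where $h$ errs, we have $y\psi>C/(K+2)-1=B$. This proves the claim.

Let $r\ge3$, and let $d$ be the largest odd integer with $3d\le r$. Then $d\ge r/9$. By Lemma 2(3), $h=\operatorname{sgn}v$ for an affine form $v$ with $1\le|v(s)|\le\chi_{K+1}$. Put $\omega=\chi_{K+1}^{1/d}$ and

$$\phi(v)=2\omega\sum_{j=0}^{d-1}\frac{\omega^jv}{v^2+\omega^{2j}}.$$

Every fraction has the sign of $v$ and absolute value at most $1/2$. For an index $j$ with $\omega^j\le|v|\le\omega^{j+1}$, the absolute value is at least $1/(2\omega)$. Hence $1\le|\phi(v)|\le d\omega$.

Choose $B=2\chi_{K+1}^{1/d^2}$, so that $B^d\ge d\omega$. Since $d$ is odd, both cases of (7) give $y(\psi^d+\phi(v))>0$. The polynomial

$$\big(\psi^d+\phi(v)\big)\prod_{j=0}^{d-1}\big(v^2+\omega^{2j}\big)$$

has degree at most $3d$ and is correct on $S_\pi$. By Lemma 1, we achieve $A=2$ with $C\le3(K+2)\chi_{K+1}^{81/r^2}$. By Lemma 2(2), this has the stated form. For $r\le2$, use PWM and Theorem 2. ∎

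## Appendix G: Proof of Theorem 5

Apply the claim of Appendix F with $B=1$, so that $C=2K+4$. Predict with the majority of the three rules

$$\operatorname{sgn}(\psi-1),\qquad\operatorname{sgn}(\psi+1),\qquad h.$$

If $y\psi>1$, the first two are correct. If $y\psi>-1$ and $h(s)=y$, then $h$ and $\operatorname{sgn}(\psi+y)$ are correct. By (7), the majority is correct on all of $S_\pi$, and Lemma 1 applies. ∎
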